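\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\Fix}{\mathsf{Fix}\,}
\newcommand{\zer}{\mathsf{zer}\,}
\newcommand{\q}[1]{\|#1\|_{\cQ}^2}

\title{On the fixed-point iterations based on arbitrary metric:\\
A short proof of weak convergence}
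\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Xue's weak convergence theorem for operators that are
averaged in a degenerate metric. It rests on one observation, used twice: the
difference of two squared distances is a continuous affine function. Evaluating
it at a convex combination gives the descent inequality, and evaluating it at
weak limits gives uniqueness of the cluster point. The metric may be any bounded
linear operator. We also show by an example that the demiclosedness hypothesis
must refer to $\cI-\cT$, as it does in the original proof, and not to $\cT$.
\end{abstract}

\section{Introduction}

\subsection{Nonexpansive operators with degenerate metric}

The iterates of an averaged operator on a Hilbert space converge weakly whenever
a fixed point exists, see \cite{opial,bc}. Many splitting methods lead to an
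operator $\cT$ that is averaged only in a seminorm $\|\cdot\|_\cQ$, with $\cQ$
positive semi-definite (PSD), e.g. \cite{bs,bcln}. Such a seminorm does not
control the iterates along $\ker\cQ$.

The main theorem of Xue \cite[Theorem 3.3]{xue} recovers weak convergence in the
whole space from demiclosedness and the bound
$\|\cT x_1-\cT x_2\|\le L\|x_1-x_2\|_\cQ$. The closest result is that of Bredies,
Chenchene, Lorenz and Naldi \cite[Theorem 2.9]{bcln} on preconditioned
resolvents. Later works treat restricted monotonicity \cite{xz}, accelerated
iterations \cite{bcf} and nonmonotone inclusions \cite{alc}.

\subsection{Motivations and contributions}

The proofs in \cite{xue,bcln} contain two separate pieces of algebra. First, an
identity for the squared seminorm of a convex combination leads to a descent
inequality, which is summed to give asymptotic regularity
(\cite[Lemma 2.5, Theorem 2.8-(i), Proposition 3.2-(i)]{xue};
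\cite[Lemma 2.8]{bcln}). Second, two cluster points are compared, through another
identity in \cite{xue} and through Opial's property in \cite{bcln}. An alternative
route factors $\cQ$, proves convergence in a reduced space, and then recovers the
original variable (\cite[Sect.~2.2]{bcln}; \cite{alc}). In those works it requires
$\cQ$ to have closed range.

We show that the one-line formula \eqref{affine} does the work of both pieces.
\emph{The complete argument consists of \eqref{affine} and the proof of
Theorem~\ref{main}.} It needs no preparatory lemma on averaged operators, no
series, no factorization of $\cQ$ and no appeal to Opial's lemma. The only result
quoted is weak sequential compactness. Self-adjointness and positivity of $\cQ$
are not assumed.

The gain is one of economy, and the overall plan remains Opial's \cite{opial}.
Formula \eqref{affine} is itself well known, being the quadratic case of the
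three-point identity \cite{ct}. Its use on two cluster points is classical; see
\cite[Propositions 5.2 and 5.3]{bm} for a recent account with $\cQ=\cI$. The use of
the Lipschitz bound to return from the seminorm to the norm is taken from
\cite{xue,bcln}. Our point is that the formula needed for the last step already
supplies the first one.

One hypothesis requires care. Assumption 2-(iii) of \cite{xue} reads that $\cT$ is
demiclosed, whereas the proof there takes it to give the weak--strong sequential
closedness of the graph of $\cI-\cT$. We follow the proof. This is necessary,
because on the literal reading the theorem is false (Example~\ref{ex}). The
intended application to metric resolvents is unaffected (Sect.~\ref{sec_res}).

Independently, Sect.~\ref{sec_ave} gives a short proof of the other theorem of that
paper, \cite[Theorem 2.8]{xue}, with a sharp cocoercivity constant.

\subsection{Notations}

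Let $\cH$ be a real Hilbert space, $D\subset\cH$ a nonempty set, $\cI$ the identity
and $\cQ:\cH\to\cH$ a bounded linear operator. As in \cite{xue}, we write
$\q{x}:=\langle\cQ x|x\rangle$ whatever the sign of this number. The PSD operators
form the class $\cM^+$, and the self-adjoint PSD operators the class $\cM_\cS^+$.
The arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence.

A \emph{cluster point} is always the weak limit of a subsequence. We use weak
sequential compactness in the following form: a bounded sequence in $\cH$ with at
most one cluster point converges weakly \cite[Lemma 2.46]{bc}.

\section{The nonexpansive properties based on arbitrary metric}

\subsection{Definitions}

The terminology is that of \cite[Definitions 2.1 and 2.2]{xue}.

\begin{definition}\label{def}
Let $\cT:D\to\cH$. For $x_1,x_2\in D$, put $u=x_1-x_2$ and $t=\cT x_1-\cT x_2$.
Each inequality below is required for all $x_1,x_2\in D$.

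(i) For $\xi>0$ and $\alpha\in\ ]0,1[$, we write $\cT\in\cF^\cQ_{\xi,\alpha}$ if
$\cT=(1-\alpha)\cI+\alpha\cK$, where $\cK:D\to\cH$ satisfies
$\q{\cK x_1-\cK x_2}\le\xi^2\q{u}$.

(ii) $\cT$ is \emph{$\cQ$--firmly nonexpansive} if $\q{t}+\q{u-t}\le\q{u}$.

(iii) $\cT$ is \emph{$\cQ$--based $\beta$--cocoercive} if
$\langle\cQ u|t\rangle\ge\beta\q{t}$.
\end{definition}

\subsection{The difference of two squared distances}

For $a,b,w\in\cH$, the terms quadratic in $w$ cancel in
\begin{equation}\label{affine}
\varphi_{a,b}(w):=\q{w-a}-\q{w-b}
=\big\langle(\cQ+\cQ^*)(b-a)\big|w\big\rangle+\q{a}-\q{b}.
\end{equation}
Thus $\varphi_{a,b}$ preserves convex combinations and weak limits.

\subsection{Averagedness and cocoerciveness}\label{sec_ave}

Nothing in this subsection is used later, and the reader may go directly to
Sect.~\ref{sec_fix}.

\begin{proposition}\label{prop}
Let $\cT\in\cF^\cQ_{\xi,\alpha}$, $\mu:=1-\alpha+\alpha\xi$ and
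$\nu:=1-\alpha+\alpha\xi^2$. Let $u,t$ be as in Definition~\ref{def}.

{\rm(i)} $\q{t}+\frac{1-\alpha}{\alpha}\q{u-t}\le\nu\q{u}$.

{\rm(ii)} $\cI-\gamma\cT\in\cF^\cQ_{\frac{\alpha\xi}{1-\alpha},\gamma(1-\alpha)}$ if
$0<\gamma<\frac1{1-\alpha}$, and $2\cT-\cI\in\cF^\cQ_{\xi,2\alpha}$ if
$\alpha<\frac12$.

{\rm(iii)} Suppose that $\cQ\in\cM^+$ and $\alpha\xi\le1-\alpha$. If $\xi\le1$, then
$\cT$ is $\cQ$--firmly nonexpansive. If $\cQ$ is self-adjoint, then $\cT$ is
$\cQ$--based $\beta$--cocoercive for every $\beta\in\ ]0,1/\mu]$.
\end{proposition}

\begin{proof}
Put $v=\cK x_1-\cK x_2$, so that $t=(1-\alpha)u+\alpha v$.

(i) Apply $\varphi_{0,u}$ to this convex combination:
\[
\q{t}-\q{t-u}=(1-\alpha)\q{u}+\alpha\q{v}-\alpha\q{v-u}
\le\nu\q{u}-\tfrac1\alpha\q{t-u}.
\]

(ii) With $\delta=\gamma(1-\alpha)$, we have
$\cI-\gamma\cT=(1-\delta)\cI+\delta\big(-\frac{\alpha}{1-\alpha}\cK\big)$.
Likewise, $2\cT-\cI=(1-2\alpha)\cI+2\alpha\cK$.

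(iii) Here $\|\cdot\|_\cQ$ is a seminorm. For $0<\beta\le1/\mu$, the triangle
inequality gives
\begin{align*}
\|2\beta t-u\|_\cQ&\le\big(|2\beta(1-\alpha)-1|+2\beta\alpha\xi\big)\|u\|_\cQ\\
&=\max\big\{2\beta\mu-1,\ 1-2\beta(1-\alpha-\alpha\xi)\big\}\|u\|_\cQ\le\|u\|_\cQ .
\end{align*}
Squaring yields $\beta\q{t}\le\frac12\langle(\cQ+\cQ^*)u|t\rangle$, which is
cocoerciveness when $\cQ=\cQ^*$. If $\xi\le1$, we may take $\beta=1$, and the
inequality is then Definition~\ref{def}-(ii) expanded.
\end{proof}

\begin{remark}
This contains all seven parts of \cite[Theorem 2.8]{xue}. The cocoercivity
constant $\frac12(1+\frac1\nu)$ given there is at most $1/\mu$, since
$2\nu-\mu(1+\nu)=\alpha(\xi-1)^2(1-\alpha-\alpha\xi)\ge0$. Parts (v) and (vi) there
follow by applying (iii) to $\cI-\gamma\cT$. The choice $\cQ=\cI$, $\cK=\xi\cI$
shows that $1/\mu$ is optimal. The proof of (iii) places one ball inside another,
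a viewpoint developed for $\cQ=\cI$ in \cite{gm}.
\end{remark}

\section{The associated fixed-point iteration}\label{sec_fix}

\subsection{Assumptions}

\begin{assumption}\label{ass}
The operator $\cT:D\to\cH$ has the following properties.

(i) $\cT\in\cF^\cQ_{1,\alpha}$ for some $\alpha\in\ ]0,1[$.

(ii) $\Fix\cT:=\{x\in D\,|\,\cT x=x\}\ne\emptyset$.

(iii) $\cI-\cT$ is demiclosed at $0$: if $w_n\in D$, $w_n\rightharpoonup w$ and
$w_n-\cT w_n\to0$, then $w\in\Fix\cT$.

(iv) For some $L>0$, $\|\cT x_1-\cT x_2\|^2\le L^2\q{x_1-x_2}$ for all
$x_1,x_2\in D$.
\end{assumption}

\begin{remark}
These are the hypotheses of \cite[Theorem 3.3]{xue}, with demiclosedness in the
form used in its proof. The further requirements made there, that
$\cQ\in\cM_\cS^+$, $\ker\cQ\ne\{0\}$ and $D$ be weakly sequentially closed, are not
needed. Note that (iv) by itself makes $\q{x_1-x_2}$ nonnegative for
$x_1,x_2\in D$.
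\end{remark}

\subsection{Banach-Picard iteration}

\begin{theorem}[Weak convergence in $\cH$]\label{main}
Under Assumption~\ref{ass}, every sequence $\{x^k\}_{k\in\mathbb N}$ in $D$ with
$x^{k+1}=\cT x^k$ converges weakly to a point of $\Fix\cT$.
\end{theorem}

\begin{proof}
Write $\cT=(1-\alpha)\cI+\alpha\cK$ as in Definition~\ref{def}-(i). Let
$z\in\Fix\cT$, so that $\cK z=z$, and put $d_k(z):=\q{x^k-z}\ge0$. Apply the affine
function $\varphi_{z,x^k}$ to $x^{k+1}=(1-\alpha)x^k+\alpha\cK x^k$:
\begin{align*}
d_{k+1}(z)-\q{x^{k+1}-x^k}
&=(1-\alpha)\,d_k(z)+\alpha\q{\cK x^k-z}-\alpha\q{\cK x^k-x^k}\\
&\le d_k(z)-\tfrac1\alpha\q{x^{k+1}-x^k}.
\end{align*}
The inequality uses $\q{\cK x^k-z}\le d_k(z)$ and
$\cK x^k-x^k=\frac1\alpha(x^{k+1}-x^k)$. Since $\frac1\alpha>1$, the sequence
$d_k(z)$ is non-increasing, hence convergent, and $\q{x^{k+1}-x^k}\to0$. By
Assumption~\ref{ass}-(iv),
\[
\|x^{k+1}-z\|^2\le L^2d_0(z),\qquad
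\|x^{k+1}-\cT x^{k+1}\|^2\le L^2\q{x^k-x^{k+1}}\to0 .
\]
So $\{x^k\}$ is bounded, and its cluster points lie in $\Fix\cT$ by
Assumption~\ref{ass}-(iii).

Let $y,z$ be cluster points. The sequence $\varphi_{y,z}(x^k)=d_k(y)-d_k(z)$
converges, and $\varphi_{y,z}$ preserves weak limits. Therefore
\[
-\q{y-z}=\varphi_{y,z}(y)=\lim_{k\to\infty}\varphi_{y,z}(x^k)
=\varphi_{y,z}(z)=\q{y-z}.
\]
Hence $\|y-z\|^2=\|\cT y-\cT z\|^2\le L^2\q{y-z}=0$. The bounded sequence $\{x^k\}$
thus has at most one cluster point. It converges weakly, and its limit lies in
$\Fix\cT$.
\end{proof}

\subsection{The demiclosedness hypothesis}

It is cautioned in \cite[Remark 2.11]{bcln} that the demiclosedness principle may
fail for a degenerate metric. We now show that Assumption~\ref{ass}-(iii) cannot be
replaced by weak--strong sequential closedness of the graph of $\cT$, even when all
other hypotheses of \cite{xue} hold.

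We use a result of Genel and Lindenstrauss \cite{gl}, in the form recorded in
\cite[Fact 1.2]{bmsw}: \emph{there are a bounded closed convex set
$C\subset\ell^2$, a nonexpansive map $N:C\to C$ and a point $u^0\in C$ such that,
with $F=\frac12(\cI+N)$, the iterates $u^{k+1}=Fu^k$ converge weakly but not
strongly to a fixed point of $N$.}

\begin{example}\label{ex}
Translate $C$ so that this fixed point is $0$. Then $\|u^k\|$ is non-increasing,
with limit $r>0$. Set
\[
\cH=\ell^2\times\mathbb R,\qquad D=C\times\mathbb R,\qquad
\cQ(u,s)=(u,0),\qquad \cT(u,s)=(Fu,\|Fu\|).
\]
Here $\cQ\in\cM_\cS^+$ has a nontrivial kernel, $D$ is weakly closed, and
$(0,0)\in\Fix\cT$. The first component of $(2\cT-\cI)(u,s)$ is $Nu$, so
$\cT\in\cF^\cQ_{1,1/2}$. Assumption~\ref{ass}-(iv) holds with $L=\sqrt2$.

To see that the graph of $\cT$ is weak--strong sequentially closed, let
$(u_n,s_n)\rightharpoonup(u,s)$ in $D$ with $\cT(u_n,s_n)$ strongly convergent.
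Expanding $\|Nu_n-Nu\|^2\le\|u_n-u\|^2$ gives
\[
\|Fu_n-Fu\|^2\le\langle u_n-u\,|\,Fu_n-Fu\rangle .
\]
The right-hand side tends to $0$, since its first factor is weakly null and its
second converges strongly. Hence $\cT(u_n,s_n)\to\cT(u,s)$.

However, the iterates $x^k=(u^k,\|u^k\|)$ converge weakly to $(0,r)$, while
$\cT(0,r)=(0,0)$. Their limit is not a fixed point.
\end{example}

\section{Application to metric resolvent}\label{sec_res}

Metric resolvents do satisfy Assumption~\ref{ass}-(iii). The following result is
the unrelaxed case of \cite[Corollary 2.10]{bcln}, and we verify the assumptions as
is done there.

\begin{corollary}
Let $\cQ\in\cM_\cS^+$, and let $\cA:\cH\to2^\cH$ be maximally monotone with
$\zer\cA\ne\emptyset$. Suppose that $(\cA+\cQ)^{-1}$ is single-valued, everywhere
defined and $\ell$--Lipschitz. Then, from any starting point, the iterates of
$\cT=(\cA+\cQ)^{-1}\cQ$ converge weakly to a zero of $\cA$.
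\end{corollary}

\begin{proof}
We check Assumption~\ref{ass} with $D=\cH$. Since $p=\cT x$ is equivalent to
$\cQ(x-p)\in\cA p$, we have $\Fix\cT=\zer\cA$, which gives (ii). With $u,t$ as in
Definition~\ref{def}, monotonicity yields
$\q{2t-u}=\q{u}-4\langle\cQ(u-t)|t\rangle\le\q{u}$, which is (i) with
$\alpha=\frac12$. Next, $\|t\|^2\le\ell^2\|\cQ u\|^2\le\ell^2\|\cQ\|\q{u}$ gives (iv).

Finally, let $w_n\rightharpoonup w$ and $w_n-\cT w_n\to0$. Then
$\cT w_n\rightharpoonup w$ and $\cA\cT w_n\ni\cQ(w_n-\cT w_n)\to0$. The graph of a
maximally monotone operator is weak--strong sequentially closed
\cite[Proposition 20.38]{bc}, so $0\in\cA w$. This is (iii).
\end{proof}

\section{Concluding remarks}

The only algebra that the convergence proof requires of the metric is
\eqref{affine} and quadratic homogeneity. The degeneracy is handled entirely by
Assumption~\ref{ass}-(iii) and (iv). Moreover, the nonexpansiveness of $\cK$ is used
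only for pairs in which one point is fixed. The same proof therefore applies when
$\cK$ is merely $\cQ$--quasi-nonexpansive.

\end{document}
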